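# A nearly quadratic approximation scheme for sub-modular flows with real data

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider sub-modular flows on $n$ vertices with arbitrary real bounds, costs and function values, the function being given by an evaluation oracle. With $\mathcal{O}(n^2\log^2 n)$ evaluations and an expected $\tilde{\mathcal{O}}(n^3)$ operations on reals we find an exactly feasible flow, or prove that none exists. At the same price we divide the optimality gap of a feasible flow by $n$. For non-negative costs and lower bounds this gives a feasible flow of cost at most $1+\varepsilon$ times the optimum, after $\mathcal{O}(n^2\log n\log(n/\varepsilon))$ evaluations. None of these bounds depends on the magnitude of the data.

Keywords: sub-modular flows, exchange capacities, cutting plane methods, approximation schemes.

## 1 Introduction

Sub-modular flows ([5]) include minimum cost flows and polymatroid intersection. The classical algorithms repeatedly ask for an exchange capacity or for a smallest tight set. With only an evaluation oracle, each request is a sub-modular minimization. Push-relabel finds a feasible flow with $\mathcal{O}(n^3)$ requests ([13], see also [9]), and the strongly polynomial minimum cost algorithms of [7] and [12] make $\mathcal{O}(n^6\log n)$. Frasinaru and Olariu ([10]) proposed to do without the tight sets, aiming at an $\mathcal{O}(n^2m)$ feasibility algorithm for graphs with $m$ arcs.

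Ene and Nguyen ([6]) recently reduced the cost of one minimization to $\mathcal{O}(n^2\log n)$ evaluations and $\tilde{\mathcal{O}}(n^3)$ operations. This decides feasibility, and fixing the arcs one by one produces a flow after $\mathcal{O}(m)$ minimizations. For integral costs and capacities bounded by $C$ and $U$, Lee, Sidford and Wong ([16]) find an optimal flow with $\mathcal{O}(n^2\log(nCU))$ evaluations. Their method meets the constraints approximately and then uses integrality. The cycle canceling method of [22] stays feasible and shrinks the gap geometrically, but needs $\mathcal{O}(n^8\log(nCU))$ exchange capacities.

We show that, up to logarithmic factors, the price of a single minimization buys a feasible flow, or $\log n$ more bits of accuracy in the cost, for arbitrary real data (Theorem 5.1). If only evaluations are counted and a feasible point is given, the second statement extends to every convex program over a base-polyhedron (Theorem 5.2). We do not obtain an exact optimum for real costs within these bounds.

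The main tool is a *ladder*, a sequence of chains which describes a non-negative sub-modular function at all its scales. It gives every exchange capacity up to a polynomial factor, and it gives coordinates in which the whole problem is well conditioned. Reducing the dimension during a single cutting plane run is an idea from [15] and [6], and our bisection along a chain is adapted from [6].

## 2 Sub-modular flows

Let $G=(V,A)$ be a directed graph without loops or multiple arcs, with $n=|V|\geqslant 2$ and $m=|A|$. For $\mathbf{x}:A\to\mathbb{R}$, let $\delta^-_{\mathbf{x}}(Z)$ and $\delta^+_{\mathbf{x}}(Z)$ be the sums of $\mathbf{x}$ over the arcs entering and leaving $Z$. The function $\Psi_{\mathbf{x}}=\delta^-_{\mathbf{x}}-\delta^+_{\mathbf{x}}$ is modular, and we identify it with a vector in $\mathbb{R}^V$.

All our sub-modular functions vanish on $\varnothing$ and on the ground set. The *base-polyhedron* of such a function $b$ is
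$$B(b)=\{\mathbf{y}\in\mathbb{R}^V:\ \mathbf{y}(V)=0,\ \mathbf{y}(Z)\leqslant b(Z),\ \forall Z\subseteq V\}.$$
Given $f\leqslant g$ in $\mathbb{R}^A$, a *feasible flow* is an $\mathbf{x}$ with $f\leqslant\mathbf{x}\leqslant g$ and $\Psi_{\mathbf{x}}\in B(b)$. For costs $c\in\mathbb{R}^A$, let $\mathrm{OPT}$ be the least cost of a feasible flow, and $\mathrm{gap}(\mathbf{x})=c\cdot\mathbf{x}-\mathrm{OPT}$. Feasibility is governed by the sub-modular function
$$h(Z)=b(Z)-\delta^-_f(Z)+\delta^+_g(Z).$$

**Theorem 2.1.** *([5], [8]) A feasible flow exists if and only if $h\geqslant0$. If $f$, $g$ and $b$ are integral, the feasible flows form an integral polytope.*

We recall the properties of the greedy algorithm ([11]). For a sub-modular $s$ and $p\in\mathbb{R}^V$,
$$\hat s(p):=\int_{-\infty}^{\infty}s(\{v:p(v)>t\})\,dt=\max_{\mathbf{y}\in B(s)}p\cdot\mathbf{y},$$
and a maximizer is found with $n$ evaluations. A *chain* is an ordered partition $(C_1,\ldots,C_k)$ of $V$ into *classes*. Its *prefixes* are $S_l=C_1\cup\cdots\cup C_l$, $0\leqslant l\leqslant k$, and its *height* is $\max_l s(S_l)$. A set *splits* a class if it contains some, but not all, of its vertices. If $Z$ splits no class, then
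$$\sum_{C_l\subseteq Z}\big(s(S_l)-s(S_{l-1})\big)\leqslant s(Z).\tag{2.1}$$

A *pair* $(\mathbf{x},\mathbf{y})$ consists of $f\leqslant\mathbf{x}\leqslant g$ and $\mathbf{y}\in B(b)$; its *defect* is $d=\mathbf{y}-\Psi_{\mathbf{x}}$. The pairs form a convex set, and those of defect zero are the feasible flows. The maximum of $p\cdot d$ over all pairs is $\hat h(p)$. A linear function is maximized over the pairs by one run of the greedy algorithm and one scan of the arcs.

An instance is *irreducible* if $h(Z)>0$ whenever $\varnothing\neq Z\neq V$. The next lemma will reduce everything to this case.

**Lemma 2.1.** *Suppose that $h$ vanishes on the prefixes of a chain. Then the flow between different classes is forced, and the problem decomposes into independent instances on the classes. The function $h$ of the instance on $C_l$ is $Z\mapsto h(S_{l-1}\cup Z)$.*

*Proof.* Let $\mathbf{x}'$ equal $g$ on arcs going to a later class, $f$ on arcs going to an earlier class, and $0$ inside the classes. As $h(S_l)=0$, every feasible $\mathbf{x}$ agrees with $\mathbf{x}'$ between classes and has $\Psi_{\mathbf{x}}(S_l)=\Psi_{\mathbf{x}'}(S_l)=b(S_l)$. Its restriction to $C_l$ is therefore feasible for
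$$b_l(Z)=b(S_{l-1}\cup Z)-b(S_{l-1})-\Psi_{\mathbf{x}'}(Z).$$
Conversely, such restrictions together with $\mathbf{x}'$ give
$$\Psi_{\mathbf{x}}(Z)\leqslant\sum_l\big(b(S_{l-1}\cup(Z\cap C_l))-b(S_{l-1})\big)\leqslant b(Z).$$
The last claim follows by substitution. □

We count evaluations of $b$ separately from *operations*: arithmetic, comparisons and square roots on reals, and uniform random draws. We do not analyze bit lengths. The notation $\tilde{\mathcal{O}}$ hides powers of $\log n$.

## 3 Preliminaries of the algorithm

We need a cutting plane method which lets us perturb the query point and which ends with a certificate, in the sense of [19]. The following one is the analytic center method of [1], with the lazy matrix updates of [21] and [2]. We prove it in the form that we use.

Fix $k\leqslant n$, $R\geqslant1$, $0<r<1$, and put $\Lambda=\log(nR/r)$. In round $t$ the method announces a point $z_t$ of the cube $[-R,R]^k$ and a matrix $0\prec M_t\preceq R^2I$. We answer with a unit vector $a_t$ and a point $q_t=z_t+M_t\xi$, where $\xi^TM_t\xi\leqslant1/2$. A point $z$ of the cube is *alive* in round $t$ if $a_i\cdot z\leqslant a_i\cdot q_i$ for all $i<t$.

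**Lemma 3.1.** *There is a method such that, whatever the answers are:*

*(i) points $z,z'$ alive in round $t$ satisfy $|a\cdot(z-z')|\leqslant\Gamma\sqrt{a^TM_ta}$ for all $a$, where $\Gamma=\mathcal{O}(n\Lambda)$ is known;*

*(ii) it stops after $\mathcal{O}(n\Lambda^2)$ rounds, with weights $\lambda_t\geqslant0$ of sum $1$ such that $\sum_t\lambda_ta_t\cdot(q_t-z)\leqslant r$ for all $z$ in the cube;*

*(iii) it performs $n^3\Lambda^{\mathcal{O}(1)}$ operations.*

*Proof.* We keep $N$ linear constraints, with unit normals $a_i$ and slacks $\sigma_i(z)=\beta_i-a_i\cdot z$. They are the faces of the cube and some *cuts*. Each has a reference value $\rho_i$, equal to $R$ for the faces. Put
$$W(z)=\sum_i\ln\frac{\rho_i}{\sigma_i(z)},\qquad H=\nabla^2W=\sum_i\frac{a_ia_i^T}{\sigma_i^2},\qquad\alpha=\frac1{100}.$$
The current point $z$, initially $0$, is *centered*: its decrement $\|\nabla W\|_{H^{-1}}$ is at most $\alpha$. We also keep a matrix $M$ within a factor $1.05$ of $H^{-1}$. The faces give $H\succeq2I/R^2$, so $M\preceq R^2I$.

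Let $N_0$ be a large constant times $n\Lambda$, and $r_0=r/(8N_0)$. Call a cut *stale* if $\sigma_i>3\rho_i$. Until some slack at the centered point is below $r_0$, we apply the first possible rule:

1. delete a stale cut having $a_i^TMa_i/\sigma_i^2\leqslant\alpha^2/2$;
2. if there are stale cuts, set $\rho_i=\sigma_i$ for all of them;
3. announce $(z,M)$, and insert a cut with normal $a_t$ and $\sigma=\rho=\sqrt{2a_t^TMa_t}/\alpha$.

An inserted cut is satisfied by $q_t$, so alive points satisfy all constraints.

After a deletion or an insertion the decrement is at most $3\alpha$. We then update $M$ and make one *step* $z\leftarrow z-M\nabla W$. Its $H$-norm is at most $4\alpha$, so along it the slacks change by at most $4\%$ and the Hessian by less than $9\%$. The new gradient is $(I-\bar HM)\nabla W$, where $\bar H$ is the average Hessian on the step. Hence the decrement is divided by at least $3$, and $z$ is centered again.

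*Number of cuts.* Number the present cuts by the last time their reference was set, and let $D_i=I/R^2+\sum_{j\leqslant i}a_ja_j^T/\rho_j^2$. When $\rho_i$ was set, every cut $j<i$ had $\sigma_j\leqslant3\rho_j$, so $H\succeq D_{i-1}/9$. At that time $a_i^TH^{-1}a_i/\rho_i^2\geqslant\alpha^2/3$ (for an insertion, take $H$ just before it). Thus
$$\det D_i\geqslant(1+\alpha^2/27)\det D_{i-1}.$$
All references are at least $r_0/2$, except possibly one whose insertion stops the method. So $\det D_i/\det D_0\leqslant(1+4iR^2/r_0^2)^k$. The two estimates give $N\leqslant N_0$ if the constant in $N_0$ is large enough.

*Number of rounds.* A decrement $\theta\leqslant1/2$ implies $W(z)-\min W\leqslant\theta^2$ ([20], Section 4.1). Hence an insertion lowers $\min W$ by at most $9\alpha^2$, a deletion raises it by at least $\ln3-9\alpha^2>1$, and rule 2 raises it. Initially $\min W=0$. Before the end all slacks are at least $r_0$ and all references are $\mathcal{O}(nR)$, so $\min W=\mathcal{O}(N_0\Lambda)$. As $T$ insertions force at least $T-N_0$ deletions, $T=\mathcal{O}(N_0\Lambda)$.

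*Proof of (i) and (ii).* At a centered point put $v=H^{-1}\nabla W$ and $\lambda_i=(1-a_i\cdot v/\sigma_i)/\sigma_i$. Then $\sum_i\lambda_ia_i=0$ and $|\lambda_i\sigma_i-1|\leqslant\alpha$. Therefore
$$\sum_i\lambda_i\sigma_i(z')\leqslant(1+\alpha)N,\quad\forall z'.\tag{3.1}$$
For an alive $z'$ the ratios $\sigma_i(z')/\sigma_i(z)$ are non-negative and sum to at most $2N$. So $\|z'-z\|_H\leqslant3N$, which gives (i).

At the end some $\lambda_i\geqslant1/(2r_0)$. If it belongs to a face, the opposite face has weight at most $2$, and the cuts must make up the difference in $\sum_i\lambda_ia_i=0$. In either case the cuts have total weight at least $1/(4r_0)$. For $z'$ in the cube we may drop the faces from (3.1), and the cut of round $t$ has slack at least $a_t\cdot(q_t-z')$. Normalizing the weights gives (ii).

*Proof of (iii).* We let $M$ be the exact inverse for stored approximations of the slacks, and we keep all the numbers $a_i^TMa_i$. Matrices can be multiplied and inverted with exponent below $5/2$ ([3]). By the Woodbury formula, changing $u$ constraints thus costs $\mathcal{O}(N_0^2\sqrt u)$ operations.

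Group the steps into dyadic blocks of $J=\mathcal{O}(\Lambda)$ different lengths. At the end of each block, refresh every slack whose logarithm changed over that block by more than $1/(200J)$. Every time interval is a disjoint union of at most $2J$ blocks, so the stored logarithms are correct within $1/100$, which is enough. One step moves the vector of logarithms by at most $1$ in Euclidean norm. A block of length $2^j$ therefore causes $\mathcal{O}(4^jJ^2)$ refreshes, and the amortized cost of a step is $\mathcal{O}(N_0^2J^2)$. The weights are computed only once. □

The next lemma assumes no bound on the size of the subgradients.

**Lemma 3.2.** *Let $\Phi\geqslant0$ be convex on $\mathbb{R}^k$, and at most $1$ on some ball of radius $r'\leqslant1$ centered in $[-R,R]^k$. For $0<\varepsilon\leqslant1$, one run of the method with $r=\varepsilon r'/2$ finds points $q_t$, subgradients $\gamma_t$ at them, and weights $\omega_t\geqslant0$ of sum $1$ such that*
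$$\sum_t\omega_t\,\gamma_t\cdot(q_t-z)\leqslant\varepsilon,\quad\forall z\in[-R,R]^k.$$

*Proof.* We answer $q_t=z_t$ and $a_t=\gamma_t/\|\gamma_t\|$; if $\gamma_t=0$, this point alone will do. Let $z^\circ$ be the center of the ball. The subgradient inequality at $z^\circ+r'a_t$ gives $a_t\cdot(q_t-z^\circ)\geqslant r'-1/\|\gamma_t\|$. By Lemma 3.1 (ii), $\sum_t\lambda_t/\|\gamma_t\|\geqslant r'-r\geqslant r'/2$. Take $\omega_t$ proportional to $\lambda_t/\|\gamma_t\|$. □

**Remark 3.1.** *We shall use this lemma in tree coordinates. Take a spanning tree on $V$ with weights $w(e)>0$. For a tree edge $e=uv$ let $U_e$ be the side of $e$ containing $u$, and put $p_z=\sum_ez_ew(e)\mathbf{1}_{U_e}$. Then $p_z(u)-p_z(v)=z_ew(e)$, and every vector is some $p_z$ plus a constant. If $d(V)=0$, then*
$$d=\sum_{e=uv}d(U_e)(\mathbf{1}_u-\mathbf{1}_v),\qquad p_z\cdot d=\sum_ez_ew(e)d(U_e).$$

## 4 The algorithm

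The algorithm is made of four procedures:

(a) *ladder*: for a sub-modular function, find a negative set or a ladder;

(b) *network*: for a base, approximate all the exchange capacities;

(c) *start*: find a feasible flow of an irreducible instance;

(d) *improve*: in an irreducible instance, divide the gap of a feasible flow by $n$.

We apply (a) to $h$ and decompose the instance. On each part we run (c) once and then (d) repeatedly.

For (a) we use Lemma 3.1 in $\mathbb{R}^V$ with $R=1$, and we put $\eta=1/(4n^3\Gamma^2)$. Since $\Gamma$ is logarithmic in $1/r$, we can fix $r=n^{-\mathcal{O}(1)}$ with $r<\eta/2$.

A *ladder* of a sub-modular $s\geqslant0$ is a sequence of chains $\mathcal{C}_1,\ldots,\mathcal{C}_L$, of heights $\mu_1>\cdots>\mu_L=0$, such that

(L1) the classes of $\mathcal{C}_1$ are singletons, and each class of $\mathcal{C}_{j+1}$ is a union of classes of $\mathcal{C}_j$;

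(L2) $s(Z)>\eta\mu_j$ for every $Z$ which splits a class of $\mathcal{C}_{j+1}$.

**Algorithm 1** The ladder of $s$

1. Start with singleton classes. Each class has a representative vertex.
2. Get the next announcement $(z,M)$.
3. While two representatives $u,v$ have $\Gamma^2(\mathbf{1}_u-\mathbf{1}_v)^TM(\mathbf{1}_u-\mathbf{1}_v)<1$, merge their classes and keep $u$ as representative.
4. Draw $\xi$ uniformly from $[-\frac1{2n},\frac1{2n}]^V$ until the values of $q=z+M\xi$ on the representatives are at least $\eta$ apart.
5. Order the representatives $v_1,\ldots,v_k$ by decreasing $q$, and evaluate $s$ on the prefixes $S_l$ of the resulting chain. If a prefix is negative, return it.
6. If the height of this chain is smaller than all earlier heights, record the chain. If the height is $0$, return the recorded chains.
7. Put $\gamma=\sum_{l=1}^{k-1}s(S_l)(\mathbf{1}_{v_l}-\mathbf{1}_{v_{l+1}})$, answer with $q$ and $\gamma/\|\gamma\|$, and go to 2.

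**Lemma 4.1.** *Algorithm 1 ends after $\mathcal{O}(n\log^2n)$ rounds, with at most two expected draws in each. If it returns no negative set, then $s\geqslant0$ and it returns a ladder.*

*Proof.* After line 3, for any two representatives, $M(\mathbf{1}_u-\mathbf{1}_v)$ has an entry of absolute value at least $1/(2\Gamma^2)$. Fixing the other coordinates of $\xi$, we see that $|q(u)-q(v)|<\eta$ with probability at most $4n\Gamma^2\eta=1/n^2$. So a draw succeeds with probability at least $1/2$. The answer is allowed, as $\xi^TM\xi\leqslant\|\xi\|^2\leqslant1/2$.

In line 7 the values $s(S_l)$ are non-negative and not all zero, and
$$\gamma\cdot q\geqslant\eta\sum_ls(S_l)\geqslant\eta\|\gamma\|/2.\tag{4.1}$$
Thus the origin stays alive, and the weights of Lemma 3.1 (ii) cannot exist (take $z=0$). Algorithm 1 must therefore end before the method does.

We claim that, if $s(Z)$ is at most $\eta$ times every height seen before round $t$, then $Z$ splits no class of round $t$. By induction $Z$ split no class earlier. By (2.1) and (4.1), each earlier round had $\gamma\cdot\mathbf{1}_Z\leqslant s(Z)\leqslant\gamma\cdot q$. So both $\mathbf{1}_Z$ and $0$ are alive. By Lemma 3.1 (i), representatives merged in round $t$ satisfy $|\mathbf{1}_Z(u)-\mathbf{1}_Z(v)|<1$, which proves the claim.

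The claim gives (L2). It also shows that nothing is merged in the first round, whence (L1). Finally, a negative set would split no class of the last chain. All prefixes of that chain have value $0$, so this contradicts (2.1). □

For $s=h$, the last chain of the ladder satisfies the hypothesis of Lemma 2.1. By (L2) the resulting parts are irreducible.

Now let $\mathbf{y}\in B(b)$ and $s=b-\mathbf{y}\geqslant0$. The exchange capacities at $\mathbf{y}$ are
$$\Delta(u,v)=\min\{s(Z):u\in Z,\ v\notin Z\}.$$
They define a cut function which approximates $s$ ([4]), but their definition asks for $n(n-1)$ minimizations. Put $K=2n^3/\eta=n^{\mathcal{O}(1)}$.

**Lemma 4.2.** *From a ladder of $s$, with $\mathcal{O}(n^2\log n)$ evaluations, we can find capacities $\kappa\geqslant0$ on the complete digraph on $V$ such that $n^2\kappa(uv)\leqslant\Delta(u,v)\leqslant K\kappa(uv)$ and*
$$\delta^+_\kappa(Z)\leqslant s(Z)\leqslant K\delta^+_\kappa(Z),\quad\forall Z\subseteq V.\tag{4.2}$$

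*Proof.* Fix $u$. We grow a set $X$ from $\{u\}$, and let $\tau$ be the least value that $s(X)$ has taken so far. The invariant is
$$u\in Z,\ X\not\subseteq Z\ \Longrightarrow\ s(Z)\geqslant\eta\tau/(2n).$$

While $\tau>0$, take the first chain $\mathcal{C}_j$ with $\mu_j\leqslant\tau/(2n)$. Along its prefixes, $s(X\cup S_l)$ goes from $s(X)\geqslant\tau$ to $0$. By bisection, keeping the half with the larger average decrease, we find $l$ such that
$$s(X\cup S_{l-1})-s(X\cup S_l)\geqslant\tau/n.$$
In particular $C_l\not\subseteq X$. We set $\kappa(uv)=\tau/K$ for $v\in C_l\setminus X$, add $C_l$ to $X$, and then update $\tau$.

We check the invariant before $\tau$ is updated. The new cases are the sets $Z$ which contain the old $X$ but not $C_l$. If $Z$ splits $C_l$, then $j>1$ and $s(Z)>\eta\mu_{j-1}>\eta\tau/(2n)$. Otherwise $Z\cap C_l=\varnothing$, and sub-modularity together with $s\geqslant0$ gives
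$$s(Z)+\mu_j\geqslant s(Z\cup S_{l-1})\geqslant s(Z\cup S_l)+\tau/n\geqslant\tau/n.$$
So the invariant holds, and each new vertex $v$ has $\eta\tau/(2n)\leqslant\Delta(u,v)\leqslant\tau$, as required. When $\tau=0$, the vertices outside $X$ have $\Delta(u,v)=0$, and we set $\kappa(uv)=0$. There are fewer than $n$ bisections for each $u$.

The left side of (4.2) holds because every arc leaving $Z$ has $n^2\kappa(uv)\leqslant s(Z)$. For the right side, let $Z_{uv}$ attain $\Delta(u,v)$. Then $Z=\bigcup_{u\in Z}\bigcap_{v\notin Z}Z_{uv}$, and a non-negative sub-modular function is sub-additive under both unions and intersections. □

**Remark 4.1.** *The smallest tight set containing $u$ is $T(u)=\{u\}\cup\{v:\kappa(uv)>0\}$, so all these sets are found exactly and together. Also, by (4.2), $\mathbf{y}-\Psi_\varphi\in B(b)$ whenever $0\leqslant\varphi\leqslant\kappa$.*

Procedure (c) finds a pair whose defect is small relative to $h$ on every set, and then removes the defect by an ordinary flow.

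**Lemma 4.3.** *A feasible flow of an irreducible instance can be found with two ladders, one use of Lemma 3.2, one use of Lemma 4.2, and one maximum flow computation.*

*Proof.* Take a ladder of $h$. By irreducibility its last chain has a single class. We build a spanning tree: for $j=1,\ldots,L-1$, inside each class of $\mathcal{C}_{j+1}$, join the classes of $\mathcal{C}_j$ by edges of weight $w(e)=1/\mu_j$. For such an edge, $U_e$ is a union of classes of $\mathcal{C}_j$, and by (L2)
$$h(Z)>\eta/w(e)\quad\text{whenever }Z\text{ separates the ends of }e.\tag{4.3}$$
Hence $\Phi(z)=\hat h(p_z)$ satisfies $\Phi(z)\geqslant\eta\|z\|_\infty$.

Let $\pi_e$ be the sum of the indicator vectors of the prefixes of this $\mathcal{C}_j$. For $|t|\leqslant1$, the vector $\pi_e+t\mathbf{1}_{U_e}$ is constant on the classes of $\mathcal{C}_j$ and decreases along the chain by steps lying in $[0,2]$. So $\hat h(\pi_e+t\mathbf{1}_{U_e})\leqslant2n/w(e)$. Let $z^\circ$ be the coordinates of $\frac1{2n^2}\sum_ew(e)\pi_e$. As $\hat h$ is sub-linear, $\Phi\leqslant1$ within distance $1/(2n^2)$ of $z^\circ$. In particular $\|z^\circ\|_\infty\leqslant1/\eta$.

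Apply Lemma 3.2 with $r'=1/(2n^2)$, $R=1/\eta$ and $\varepsilon=1/K$, taking the subgradients from maximizing pairs. Let $(\bar{\mathbf{x}},\bar{\mathbf{y}})$ be the $\omega$-average of these pairs, and $d$ its defect. Since $\gamma_t\cdot q_t=\Phi(q_t)\geqslant0$, we get $-p_z\cdot d\leqslant1/K$ on the whole cube, that is, $\sum_ew(e)|d(U_e)|\leqslant\eta/K$. By Remark 3.1 and (4.3),
$$|d(Z)|\leqslant h(Z)/K,\quad\forall Z\subseteq V.$$

Compute $\kappa$ for $s=b-\bar{\mathbf{y}}$. We look for $f\leqslant\mathbf{x}\leqslant g$ and $0\leqslant\varphi\leqslant\kappa$ with $\Psi_{\mathbf{x}}+\Psi_\varphi=\bar{\mathbf{y}}$. This is an ordinary flow problem, and by Remark 4.1 its solution $\mathbf{x}$ is a feasible flow.

Put $\varrho=\Psi_{\bar{\mathbf{x}}}-\delta_f^-+\delta_g^+\geqslant0$, so that $h=s+\varrho+d$. By Theorem 2.1, applied to the modular function $\bar{\mathbf{y}}$, a solution exists if $\delta_\kappa^++\varrho+d\geqslant0$. And indeed
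$$\delta_\kappa^++\varrho+d\geqslant\frac{s+\varrho}K+d=\frac hK+\Big(1-\frac1K\Big)d\geqslant0.\qquad\square$$

Procedure (d) estimates the gap by a minimum ratio cycle, as in [22]. We use this estimate to choose coordinates, instead of canceling the cycle.

**Lemma 4.4.** *Let $\mathbf{x}_0$ be a feasible flow of an irreducible instance. A feasible flow $\mathbf{x}$ with $\mathrm{gap}(\mathbf{x})\leqslant\mathrm{gap}(\mathbf{x}_0)/n$ can be found with one ladder, one use each of Lemmata 3.2 and 4.2, one minimum ratio cycle, and shortest path computations.*

*Proof.* Compute $\kappa$ for $s=b-\Psi_{\mathbf{x}_0}$. Form a network $\mathcal{N}$ with the following arcs, omitting those of capacity zero:

- for each $e=uv\in A$, an arc $uv$ of capacity $g(e)-\mathbf{x}_0(e)$ and cost $c(e)$, and an arc $vu$ of capacity $\mathbf{x}_0(e)-f(e)$ and cost $-c(e)$;
- for all $u\neq v$, an arc $uv$ of capacity $\kappa(uv)$ and cost $0$.

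A set with no leaving arc has $h=0$ by (4.2), so $\mathcal{N}$ is strongly connected. By Remark 4.1, every $\varphi$ with $0\leqslant\varphi\leqslant\mathrm{cap}$ on $\mathcal{N}$ defines a pair of cost $c\cdot\mathbf{x}_0+c\cdot\varphi$ and defect $-\Psi_\varphi$.

Write $\mathrm{gap}_0=\mathrm{gap}(\mathbf{x}_0)$. Let $F(p)$ be the maximum of $c\cdot(\mathbf{x}_0-\mathbf{x})+p\cdot d$ over all pairs. An optimal flow gives the first inequality below. Maximizing separately over $\mathbf{x}$ and $\mathbf{y}$, and using (4.2), gives the second:
$$\mathrm{gap}_0\leqslant F(p)\leqslant K\sum_{a=uv\in\mathcal{N}}\mathrm{cap}(a)\,\big(p(u)-p(v)-c(a)\big)^+.\tag{4.4}$$

*Estimating the gap.* Let $\nu\geqslant0$ be the least number for which the lengths $c(a)+\nu/\mathrm{cap}(a)$ have no negative cycle. Take a potential $p_0$ such that
$$c_0(a):=c(a)+p_0(v)-p_0(u)\geqslant-\nu/\mathrm{cap}(a),\quad\forall a=uv\in\mathcal{N}.$$
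If $\nu=0$, then $\mathbf{x}_0$ is optimal by (4.4). Otherwise some cycle has cost $-\nu\sum1/\mathrm{cap}(a)$, summed over its arcs. Saturating it saves at least $\nu$, so $\nu\leqslant\mathrm{gap}_0$.

*Choosing coordinates.* Define lengths
$$\ell(a)=c_0(a)+2\nu/\mathrm{cap}(a)\geqslant\nu/\mathrm{cap}(a)>0.$$
Call $\pi\in\mathbb{R}^V$ *admissible* if $\pi(u)-\pi(v)\leqslant\ell(a)$ for every arc $a=uv$. There are at most $3n^2$ arcs, so (4.4) gives $F(p_0+\pi)\leqslant K'\nu$ for admissible $\pi$, where $K'=6n^2K$.

Let $\mathrm{dist}$ be the $\ell$-distance and $w(uv)=\mathrm{dist}(u,v)+\mathrm{dist}(v,u)$. We use the coordinates of a minimum spanning tree for $w$. Put $\pi^\circ(u)=\frac1n\sum_{t\in V}\mathrm{dist}(u,t)$. Using the triangle inequality for $t\neq u$, and the exact value for $t=u$, we get
$$\pi^\circ(u)-\pi^\circ(v)\leqslant\mathrm{dist}(u,v)-w(uv)/n.$$
In particular the coordinates of $\pi^\circ$ lie in $[-1,1]$. Every edge on the tree path from $u$ to $v$ weighs at most $w(uv)$. Hence $\pi^\circ+p_z$ is admissible whenever $\|z\|_\infty\leqslant1/n^2$.

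*Averaging.* Let $\theta=1/(3n)$. Apply Lemma 3.2 to $\Phi(z)=F(p_0+p_z)/(K'\nu)$, with $r'=1/n^2$, $R=K'/\theta$ and $\varepsilon=\theta/K'$. Let $(\bar{\mathbf{x}},\bar{\mathbf{y}})$ be the $\omega$-average of the maximizing pairs, $d$ its defect, and $E=c\cdot(\mathbf{x}_0-\bar{\mathbf{x}})+p_0\cdot d$. For every $z$ in the cube,
$$E+p_z\cdot d\geqslant\sum_t\omega_tF(p_0+p_{q_t})-\theta\nu\geqslant\mathrm{gap}_0-\theta\nu\geqslant0.$$
Also $E\leqslant F(p_0)\leqslant K'\nu$. Taking first $z=0$, and then the worst corner of the cube, we obtain
$$E\geqslant\mathrm{gap}_0-\theta\nu,\qquad\sum_ew(e)|d(U_e)|\leqslant\theta\nu.$$

*Removing the defect.* For each tree edge $e$ send $|d(U_e)|$ units along a shortest path between its ends, in the direction that makes the total flow $\varphi$ satisfy $\Psi_\varphi=d$ (Remark 3.1). Then $\ell\cdot\varphi\leqslant\theta\nu$. It follows that $\varphi\leqslant\theta\,\mathrm{cap}$, and that
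$$c\cdot\varphi=c_0\cdot\varphi-p_0\cdot d\leqslant\theta\nu-p_0\cdot d.$$
So $\varphi/\theta$ defines a pair of defect $-d/\theta$. Average $(\bar{\mathbf{x}},\bar{\mathbf{y}})$ and this pair with weights $1/(1+\theta)$ and $\theta/(1+\theta)$. The result has defect zero, hence is a feasible flow $\mathbf{x}$, and
$$(1+\theta)\,c\cdot(\mathbf{x}_0-\mathbf{x})=c\cdot(\mathbf{x}_0-\bar{\mathbf{x}})-c\cdot\varphi\geqslant E-\theta\nu\geqslant(1-2\theta)\,\mathrm{gap}_0.$$
Thus $\mathrm{gap}(\mathbf{x})\leqslant3\theta\,\mathrm{gap}_0=\mathrm{gap}_0/n$. □

## 5 Complexity

**Lemma 5.1.** *Each of the procedures (a)–(d) uses $\mathcal{O}(n^2\log^2n)$ evaluations and an expected $\tilde{\mathcal{O}}(n^3)$ operations.*

*Proof.* Each runs the method of Lemma 3.1 at most three times, always with $R/r=n^{\mathcal{O}(1)}$. This makes $\mathcal{O}(n\log^2n)$ rounds. Preparing an answer takes at most $n$ evaluations and an expected $\mathcal{O}(n^2)$ operations, the cut values being updated along the chain. Lemma 4.2 spends $\mathcal{O}(n)$ operations per evaluation. A maximum flow and all shortest paths cost $\mathcal{O}(n^3)$ operations, and a minimum ratio cycle with positive real denominators costs $\tilde{\mathcal{O}}(n^3)$ ([17]). □

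For a relative error in the cost we also need a good first flow.

**Lemma 5.2.** *Let $c\geqslant0$, $f\geqslant0$ and $h\geqslant0$. Within the bounds of Lemma 5.1 we can find a number $\beta$ and a feasible flow $\mathbf{x}_0$ with $\beta\leqslant\mathrm{OPT}\leqslant c\cdot\mathbf{x}_0\leqslant m\beta$.*

*Proof.* For $\beta\geqslant\beta_0=\max_ec(e)f(e)$, add the upper bounds $c(e)\mathbf{x}(e)\leqslant\beta$. The corresponding function $h_\beta$ is non-decreasing in $\beta$. The least $\beta^*\geqslant\beta_0$ with $h_{\beta^*}\geqslant0$ is at most $\mathrm{OPT}$, and a flow feasible for $\beta^*$ costs at most $m\beta^*$. So it is enough to find $\beta^*$.

Run Algorithm 1 on $h_\beta$, starting from $\beta_0$. In line 5, instead of returning, raise $\beta$ to the least value that makes all current prefixes non-negative. A bisection over the breakpoints $c(e)g(e)$ does this with $\tilde{\mathcal{O}}(n^2)$ operations and no new evaluation. We always have $\beta\leqslant\beta^*$, and (4.1) still bounds the number of rounds.

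A set negative for the final $\beta$ would have been negative in every round. As in Lemma 4.1, it would split no class of the last chain, contradicting (2.1). Hence the final value is $\beta^*$. □

Putting these results together we obtain

**Theorem 5.1.** *Let $f\leqslant g$ and $c$ be real, let $b$ be a real sub-modular function given by an evaluation oracle, and let $0<\varepsilon\leqslant1/2$.*

*(i) A feasible flow, or a set with $h(Z)<0$, can be found with $\mathcal{O}(n^2\log^2n)$ evaluations and an expected $\tilde{\mathcal{O}}(n^3)$ operations.*

*(ii) From any feasible flow $\mathbf{x}_0$, a feasible flow $\mathbf{x}$ with $\mathrm{gap}(\mathbf{x})\leqslant\varepsilon\,\mathrm{gap}(\mathbf{x}_0)$ can be found with $\mathcal{O}(n^2\log n\log(n/\varepsilon))$ evaluations and an expected $\tilde{\mathcal{O}}(n^3\log(1/\varepsilon))$ operations.*

*(iii) If $c\geqslant0$, $f\geqslant0$ and a feasible flow exists, one of cost at most $(1+\varepsilon)\mathrm{OPT}$ can be found within the bounds of (ii).*

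*The output is always correct, and the bounds on evaluations always hold.*

*Proof.* Apply (a) to $h$. If $h\geqslant0$, we get irreducible parts of sizes $n_i$ with $\sum n_i=n$. Running (c) on each gives (i). The gap is the sum of the gaps of the parts, so for (ii) we run (d) $\lceil\log(1/\varepsilon)/\log n_i\rceil$ times on each part with $n_i\geqslant2$. For (iii), apply (ii) with $\varepsilon/m$ to the flow of Lemma 5.2. □

**Corollary 5.1.** *If $f$, $g$ and $b$ are integral and rounding counts as an operation, the flows in (i) and (iii) can be chosen integral, with all bounds holding in expectation. The costs may be real.*

*Proof.* We turn a feasible $\mathbf{x}$ with $\mathrm{gap}(\mathbf{x})\leqslant\zeta$, for a known $\zeta>0$, into an integral flow of gap at most $2\zeta$. Replace the bounds by $\lfloor\mathbf{x}\rfloor$ and $\lceil\mathbf{x}\rceil$. By Theorem 2.1 the new polytope is a translate of a $0/1$ polytope.

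As in [18], add to each cost $\zeta/(2m^2)$ times an independent uniform element of $\{1,\ldots,2m\}$. Fix an arc $e$ and the draws for the other arcs. At most one draw for $e$ brings the best vertex at the lower bound of $e$ and the best vertex at its upper bound closer in cost than $\zeta/(4m^2)$. So, with probability at least $1/2$, one vertex beats all others by this amount. Its original cost is at most $c\cdot\mathbf{x}+\zeta$.

The gap of $\mathbf{x}$ in the new problem is at most $2\zeta$. After we divide it by $32m^2$, the other vertices carry weight at most $1/4$ in any convex decomposition. Rounding to the nearest integers then gives the best vertex. We check its cost directly and its feasibility by (a), and repeat on failure.

For (i) take $c=0$ and $\zeta=1$. For (iii) first reduce the gap to $\zeta=\varepsilon\beta/2$. If $\beta=0$, apply (i) with the arcs of positive cost fixed at zero. □

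The bound on evaluations in (ii) does not depend on the network structure. In the next theorem, infinite values of $P$ may express any closed convex side constraints.

**Theorem 5.2.** *Let $P:\mathbb{R}^V\to\mathbb{R}\cup\{+\infty\}$ be a known closed convex function, and let $\mathbf{y}_0\in B(b)$ with $P(\mathbf{y}_0)<\infty$ be given. For $0<\varepsilon\leqslant1/2$, if other computation is free, $\mathcal{O}(n^2\log^2n+n^2\log(1/\varepsilon))$ evaluations suffice to find $\mathbf{y}\in B(b)$ with*
$$P(\mathbf{y})-\min_{B(b)}P\leqslant\varepsilon\Big(P(\mathbf{y}_0)-\min_{B(b)}P\Big).$$

*Proof.* Translate so that $\mathbf{y}_0=0$ and $P(0)=0$, and let $\mathrm{gap}_0=-\min_{B(b)}P$. Procedure (b) gives $B(\delta_\kappa^+)\subseteq B(b)\subseteq K\,B(\delta_\kappa^+)$.

Let $B_0$ be the smallest face of $B(\delta_\kappa^+)$ containing all its points where $P$ is finite. It contains $0$, so a functional exposing it also exposes a face $B$ of $B(b)$, and $B_0\subseteq B\subseteq KB_0$. If $\mathbf{y}\in B(b)$ and $P(\mathbf{y})<\infty$, then $\mathbf{y}/K\in B_0$, hence $\mathbf{y}\in B$. The greedy algorithm optimizes over $B$ by sorting first according to the exposing functional.

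We work in the linear span of $B_0$. For a polytope $Y$ with $B_0\subseteq Y\subseteq B$, put
$$F_Y(p)=\max_{\mathbf{y}\in Y}p\cdot\mathbf{y}+\max_{\mathbf{y}\in KB_0}\big(-P(\mathbf{y})-p\cdot\mathbf{y}\big).$$
Both terms are finite and non-negative, so $F_{B_0}\leqslant F_Y\leqslant KF_{B_0}$. As $P$ is finite at a relative interior point of $B_0$, these functions have bounded level sets. Fenchel duality gives $\min F_Y=-\min_YP$.

Thus the known number $\nu=\min F_{B_0}$ satisfies $\nu\leqslant\mathrm{gap}_0\leqslant K\nu$, and we may assume $\nu>0$. The known convex body $D=\{F_{B_0}\leqslant2K\nu\}$ contains the minimizers of every $F_Y$, and $F_Y\leqslant2K^2\nu$ on it.

Starting from $D$, repeatedly take the centroid $p_t$ of the remaining body, compute a greedy base $\mathbf{y}_t\in B$ for $p_t$, and cut with the corresponding subgradient of $F_B$. Let $Y$ be the convex hull of $B_0$ and all the $\mathbf{y}_t$. Each cut is also a subgradient cut for $F_Y$, and $F_Y(p_t)=F_B(p_t)\geqslant\mathrm{gap}_0$. So $F_Y\geqslant\mathrm{gap}_0$ at every removed point (a zero subgradient removes everything).

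A cut through the centroid removes at least a $1/e$ fraction of the volume ([14]). Let $p^*$ minimize $F_Y$, and let $\alpha=\varepsilon/(2K^2)$. After $\mathcal{O}(n\log(1/\alpha))$ cuts some point of $(1-\alpha)p^*+\alpha D$ has been removed. By convexity,
$$\mathrm{gap}_0\leqslant\min F_Y+\varepsilon\nu\leqslant-\min_YP+\varepsilon\,\mathrm{gap}_0.$$
We return a minimizer of $P$ on the known polytope $Y$. □

## 6 Conclusions

The tight sets and exchange capacities need not be computed one at a time. One ladder and $\mathcal{O}(n^2\log n)$ more evaluations replace the sub-modular constraints around a base by an ordinary network. This network is accurate only up to a polynomial factor, but that is enough to choose coordinates and to restore exact feasibility.

For connected graphs and evaluations costing $\mathcal{O}(m)$, Theorem 5.1 (i) reaches the bound proposed in [10] up to logarithmic factors, although by a randomized method that is not combinatorial. For arbitrary real costs the accuracy grows at a rate independent of the data, but the accuracy needed to identify an optimal vertex can be arbitrarily high. We leave open whether an exact optimum can always be found with $\tilde{\mathcal{O}}(n^2)$ evaluations.
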